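# Proof of Work on Demand: A Generic Superlight Client without Trusted Setup, for Chains That Can Outspend the Attacker

Claude

*Autonomous unpublished manuscript*

**Abstract.** A client that ignores a chain's consensus cannot tell the real chain from a privately simulated one. Existing consensus-oblivious clients therefore start with help from a trusted full node. We replace this help by a reserve of money that is spent only during disputes.

We assume a synchronous network, a random oracle, and a safe and live ledger with smart contracts. The client has at least one honest peer. Honest standby workers can supply a known rate of $h$ hashes per tick at price $c$ per hash. Suppose a Byzantine adversary computes $T$ hashes in total, at any speed, and the reserve holds $(1+\varepsilon)cT$ plus the price of one worker's job per epoch. Then a client with no keys, checkpoint or genesis block learns a recent block hash within $(1+\varepsilon)T/h$ ticks plus logarithmic terms. Its cost is independent of the chain's length. No proof of work is performed unless somebody makes a false claim.

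Both leading constants are optimal in this model. Any protocol that tolerates $T$ hashes can be delayed for more than $T/h$ ticks, and can be forced, with probability about $1/2$, to compute more than $T$ hashes itself.

## 1 Introduction

Applications treat a blockchain as a ledger that anyone can write to and read from. Reading is the harder operation, because a record means something only relative to the chain on which the network has agreed. A full node knows that chain because it has followed the consensus. A phone or a browser usually has not.

Suppose Carol opens a multi-chain wallet after three years and asks whether a payment has arrived. Her peers show her two histories. One is real. The other was produced last night with keys bought from validators who left long ago, and it obeys every consensus rule. Carol needs to find the real one cheaply, without a trusted party, and by a method that works for every chain in her wallet.

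### 1.1 Insufficiencies of existing approaches

**Clients tied to proof of work (PoW).** NIPoPoW [17] and FlyClient [9] need only the genesis block and one honest peer. They work because the chain performs PoW all the time, whether or not anyone attacks.

**Clients tied to proof of stake (PoS).** Bisection games [1] and recursive proofs [14] make a history cheap to check. Validity alone does not separate two valid histories, and a second one costs nothing once old keys leak [8, 13]. Lewis-Pye and Roughgarden [18] prove that PoS cannot resist such long-range attacks without time-dependent primitives. The usual remedies are trusted checkpoints [10], key erasure [5], votes of coin holders [3], and timestamps on Bitcoin [4, 24].

**Generic clients in the rational model.** Lu, Tang and Wang [19] asked for a superlight client that disregards the consensus. They considered the cryptographic setting unpromising for this goal, and built a client from rational relays whose deposits are held by an arbiter contract. Their client must confirm the deposits through a trusted full node, and must do so again when its quota of queries is used up. They suggest that this setup might be removed if the collateral were publicly known off the chain.

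Moshrefi et al. [21] add insurance against irrational providers. Their client needs an honest watcher, and a heavy check of the chain at bootstrap and in disputes. In both designs the client must already have read the real chain, since a deposit on a fake chain looks just as good.

The question left open is whether *a client can find the real chain with no knowledge of its consensus and no trusted setup, and at what price.*

### 1.2 Our results

We answer this question for ledgers with smart contracts in a synchronous network and the random oracle model. We need one honest peer, honest standby workers of known total rate $h$, and a reserve held by a contract.

**Contributions.** Let $T$ be the number of hashes computed by the adversary and $c$ the price that the contract pays per hash.

- *A generic client without setup (Theorem 1).* If the reserve covers $(1+\varepsilon)cT$ plus one job per epoch, the client outputs the real block hash within $(1+\varepsilon)T/h$ ticks plus logarithmic terms. The adversary may be irrational, may hash faster than all honest parties together, and may create many worker identities. The reserve loses at most the amount above, and nothing if there is no dispute. The same work serves all clients.
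- *Reading the chain (Theorem 2).* From this hash, known bisection techniques decide the chain predicates of [19], including non-existence of a transaction, at logarithmic cost.
- *Disputes are unprofitable (Theorem 3).* A coalition whose hashes cost at least $(1+\varepsilon)c/2$ each cannot earn more than the price of one job per epoch from the contract.
- *Matching lower bounds (Theorem 4).* No protocol in the model that tolerates $T$ hashes can guarantee honest work at most $T$, or delay at most $T/h$. The logarithmic ramp-up in our delay is also necessary for protocols with overhead $1+\varepsilon$.

So when honest hashing costs $c$ and is paid for by the reserve, the threshold for a generic client without setup is a reserve of $cT$, up to a factor $1+\varepsilon$ and one job per epoch. Our assumptions are incomparable with those of [19], which needs neither an honest peer nor standby workers.

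**Solution in a nutshell.** A contract has no secrets, so it cannot sign a message for the client. It does know its own chain's block hashes, and it can pay people. The client asks disagreeing peers for slowly increasing amounts of PoW on their claims. Whenever the contract is shown work on a false hash, it buys slightly more work on the true one. A fake chain can imitate the contract, but the adversary has to supply those hashes itself.

**Challenges & techniques.** Three obstacles stand between this idea and the optimal bounds.

1. *Workers are anonymous.* Hiring a few lets Sybil identities accept all jobs and default. Hiring everyone lets them drain the reserve. We spend each forfeited bond on one extra job. The number of forfeits then at least doubles in every tick that the adversary wastes, so a whole dispute contains only logarithmically many such ticks.
2. *The client cannot see defaults.* Allowing for them at every step would multiply the delay, and a liar would use the whole allowance. We give each peer one overtime account for the entire dispute, which makes the loss additive.
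3. *Paid work may be biased.* A corrupt worker chooses which solutions to hand in. Our certificates are multi-collisions, which exist by the pigeonhole principle whatever the workers choose.

**Application scenarios.** A multi-chain wallet can run the same bootstrap code for every chain that funds such a contract. A new PoS full node can use the protocol in place of a socially agreed checkpoint.

## 2 Warm-up: why disagreement must cost something

Suppose the client asks $k$ peers for the latest block hash. Taking a majority is unsafe, because the adversary may run $k-1$ of them. Requiring unanimity is safe, but then one liar blocks the client forever at no cost.

Now let the client demand one hash puzzle per round from each side, and discard a side that stops. If the honest side always keeps up, the client is safe and every round of delay costs the liar one puzzle.

Someone must still pay the honest side. The real chain can do so without any judgement, by comparing the hash inside a puzzle with its own block hash. The rest of the paper makes this payment secure and efficient, and shows that no protocol avoids it.

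## 3 Preliminaries

**Blockchain.** We write $\mathsf C[i]$ for the header at height $i$ and $\mathsf{bh}_i$ for its hash. A header contains the hash of its predecessor and a Merkle root of its transactions. These use a collision-resistant function $G$ with $\lambda$-bit outputs.

**Work.** As in [22], work is measured by queries to a random oracle $H$, and checking a claimed equality $H(\xi)=y$ is free. Outputs of $H$ are uniform in $\{0,\dots,D-1\}\times\{0,\dots,2^\lambda-1\}$, for a difficulty $D$. A *solution* is a pair $(\xi,g)$ with $H(\xi)=(0,g)$, and $g$ is its *tag*.

**Smart contract.** As in [19], a contract is an ideal program with public state. It can hold and transfer coins, act on a timer, and read the hashes of earlier blocks. Messages and all computation other than queries to $H$ are free.

## 4 Problem Formulation

### 4.1 Readings from the blockchain

Time is divided into ticks, and epoch $e$ consists of ticks $eL,\dots,(e+1)L-1$. The *checkpoint* $z_e=(N,\mathsf{bh}_N)$ is the height and hash of the last block that is final at tick $eL$.

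Following [19], a *chain predicate* asks whether the chain up to height $N$ contains a set of at most $\ell$ transactions satisfying a given efficient test. Negations of such predicates are allowed.

### 4.2 System & adversary model

A message sent in one tick arrives at the start of the next. All parties run in polynomial time. An execution lasts $E$ epochs, and its length, $k$, $n$ and $D$ are polynomial in $\lambda$.

**The ledger** is safe and live, and starts at tick 0 from an arbitrary history. A message sent to the contract in tick $t$ is executed at the start of tick $t+1$, and full nodes see the final result in that tick. The ledger is a public algorithm with a public initial state. It gives the client no evidence of authenticity, and anyone can run a private copy. This is what *generic* means here.

**The client** knows the public parameters and the time. It has channels to $k\ge2$ anonymous peers, at least one of which is an honest full node, called a *relay*. It may send public messages to the ledger, although our main protocol does not use this.

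**The workers** follow the ledger. In each epoch at least $n$ honest workers are available, and each can make $w$ queries per tick. We put $h=nw$. At most $M$ identities, honest or not, can enroll with the contract in one tick. Only $\log M$ enters our bounds.

**The adversary** is Byzantine and sees all messages. It controls all other peers and workers, and any number of clients. Its *work* is its total number of queries to $H$. It may make them at any speed and at any time.

### 4.3 Economic factors

The contract starts with a reserve $B$. It pays $p$ for a *job*, which takes an honest worker at most $w$ queries. The price per query is $c=p/w$, and we assume that this covers the cost of an honest worker. A worker's bond is also $p$.

### 4.4 Security goal

An output made in epoch $e$ is *correct* if it equals $z_e$. The client's *delay* is the number of ticks that it spends awake without an output. We want correct outputs, small delay, and a small net loss to the reserve. Honest workers must not lose money.

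## 5 A light-client protocol with work on demand

### 5.1 Parameters & certificates

Fix $\varepsilon\in(0,1]$ and put
$$\delta=\frac1{\lceil 6/\varepsilon\rceil},\qquad \kappa=\frac{16\lambda}{\delta^2},\qquad w=(1+\delta)\kappa D,\qquad S=\lfloor\log_2(M+1)\rfloor .$$
Level $j$ has a *weight* $m_j$ and, for $j\ge1$, a time *allowance* $a_j$:
$$m_0=0,\qquad m_j=\lfloor(1+\delta)m_{j-1}\rfloor+1,\qquad a_j=\Big\lceil\frac{m_j-m_{j-1}}n\Big\rceil+4 .$$
Let
$$A(X)=5\log_{1+\delta/2}(1+2\delta X)+2S+8 .$$
The epoch length $L$ is the least positive integer with $A(nL)\le\delta L$. Thus
$$L=O\big(\varepsilon^{-2}\log(2n/\varepsilon)+\varepsilon^{-1}\log(M+1)\big).$$

Inputs to $H$ have the form $(e,z,\mathsf{id},u)$, with fields of fixed length. The pair $(e,z)$ is the *label*, and it is *false* if $z\ne z_e$. Let $T_e$ count all queries in the execution with a false label of epoch $e$. The *false work* is $T=\sum_eT_e$. Honest parties will never query a false label, so $T$ is at most the adversary's work.

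For $j\ge1$, a *level-$j$ certificate* for a label consists of $\kappa$ distinct solutions with that label whose tags are all congruent modulo $m_j$. A level-0 certificate is empty. Levels with $m_j>2^{\lambda/2}$ are rejected.

### 5.2 The arbiter contract

In the first tick of epoch $e$, the contract sets three counters to zero: the ordered level $J$, the number $d$ of completed jobs, and the number $f$ of forfeited bonds. It credits any incoming funds and computes the largest affordable level
$$J^*=\max\{j: p\,m_j\le\text{current reserve}\}.$$
In every later tick of the epoch it runs these steps in order.

1. **Settle.** A job $\mathsf{id}$ assigned in the previous tick is complete if its worker has sent $\kappa$ distinct solutions with prefix $(e,z_e,\mathsf{id})$. In that case pay the worker $p$ and increment $d$. Otherwise move the worker's bond to the reserve, remove it from the roster, and increment $f$.
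2. **Enroll.** If a call was issued in the previous tick, let the roster $R$ be the workers who answered it with a bond.
3. **Order.** A message $(e,z,j,\pi)$ is *evidence* if $z\ne z_e$ and $\pi$ is a level-$j$ certificate for $(e,z)$. For each such message set
$$J:=\max\{J,\ \min\{j+1,J^*\}\}.$$
On the first evidence of the epoch, issue a call for workers.
4. **Assign.** If the roster exists, $d<m_J$, and this is not the last tick of the epoch, choose any
$$\min\{|R|,\ m_J+f-d\}$$
distinct members of $R$. Give each one a job with a new $\mathsf{id}$.

At the end of the epoch all remaining bonds are returned. Bonds sent outside an enrollment are refused.

### 5.3 The light-client protocol

**Worker.** An honest worker answers each call at once. Given job $\mathsf{id}$, it queries $(e,z_e,\mathsf{id},u)$ for $u=1,\dots,w$ and submits $\kappa$ solutions in the same tick.

**Relay.** An honest relay answers a request for epoch $e$ with $z_e$. When challenged to reach level $j$, it immediately forwards the enclosed evidence to the contract. As soon as it sees $d\ge m_j$, it replies with a level-$j$ certificate. One exists, because the completed jobs contain at least $\kappa m_j$ distinct solutions and their tags fall into $m_j$ residue classes.

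**Client.** A *session* begins at a tick $s$ of an epoch $e$, when the client asks all peers for $z_e$. At tick $s+2$, each peer $i$ that has returned a well-formed claim $z^i$ becomes *live*. It starts with level $\ell_i=0$, an empty certificate $\pi_i$, and overtime $o_i=0$. In each tick $t\ge s+2$ of the epoch the client runs these steps in order.

1. **Collect.** If peer $i$ has answered its open challenge with a level-$(\ell_i+1)$ certificate for $(e,z^i)$, store it as $\pi_i$, increment $\ell_i$, and close the challenge. Drop a peer that answers with anything else.
2. **Charge.** If the challenge of peer $i$ is still open and was opened at tick $t-a_{\ell_i+1}$ or earlier, increment $o_i$. Drop the peer if $o_i>S$.
3. **Decide.** If there are live peers and they all hold the same claim, output it and stop.
4. **Challenge.** For each live peer $i$ with no open challenge, look for a live peer $i'$ with $z^{i'}\ne z^i$ and $\ell_{i'}\ge\ell_i$. If there is one, challenge $i$ to reach level $\ell_i+1$, and enclose $(e,z^{i'},\ell_{i'},\pi_{i'})$.

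If the epoch ends without an output, the client starts a new session in the first tick of the next epoch.

## 6 Security and optimality

All proofs are in Appendix A.

### 6.1 Security against Byzantine adversaries

**Theorem 1.** *In the model of Section 4, the following holds except with negligible probability, where $T$ is the false work in the execution.*

1. *Every honest worker is paid for each of its jobs and recovers its bond.*
2. *Jobs are assigned only in epochs in which the contract receives evidence. If there are $E'$ such epochs, the net loss of the reserve is at most $(1+\varepsilon)cT+pE'$.*
3. *If $B\ge(1+\varepsilon)cT+pE$, then every output of an honest client is correct, and its delay is at most*
$$(1+\varepsilon)\frac Th+2\min\{L,\ A(T/w)\}.$$
*Here $A(T/w)=O\big(\varepsilon^{-1}\log(1+\varepsilon T/w)+\log(M+1)\big)$.*
4. *In each epoch a client checks at most $kL$ certificates of $\kappa$ solutions each. If its peers agree, it checks none.*

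**Interpretation of Theorem 1.** None of the bounds depends on the length of the chain, the time that the client has slept, the number of clients, or the value of a query. Leaked validator keys do not help the adversary, since the client never looks at a signature. The adversary can buy delay, at about $h$ hashes per tick.

**Theorem 2.** *Suppose $G$ is collision resistant. A client that knows a correct checkpoint $(N,\mathsf{bh}_N)$ and has an honest full node among its $k$ peers can decide chain predicates up to height $N$ with negligible error. This takes a one-time exchange of $O(k\log N)$ hashes and $O(k)$ headers, in $O(k\log N)$ ticks. Each predicate then takes at most $k\ell$ inclusion proofs.*

### 6.2 Clients that can write

The client of [19] owns coins and can write to the ledger. Such a client obtains two further guarantees.

**Corollary 1.** *Consider a session that starts in the first tick of epoch $e$. Each of the following holds except with negligible probability.*

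1. *Suppose the client sends $B_0$ to the reserve one tick earlier, and never challenges a peer to reach a level $j$ with $pm_j>B_0$. Then any output is correct, whatever the adversary's work. If $B_0\ge(1+\varepsilon)cT_e+p$, the restriction on challenges never applies.*
2. *Suppose $G$ is an independent random oracle and $B\ge(1+\varepsilon)cT+pE$. Let the client write a fresh $\lambda$-bit nonce one tick earlier, and admit only claims that come with a hash path from the claimed block to this nonce. If the adversary makes fewer than $hL/(1+\varepsilon)$ queries in these $L+1$ ticks, the client outputs $z_e$ in this session.*

The first part needs no public endowment. The second stops an adversary from using precomputed work to stall a chosen client.

### 6.3 Security against profit-seeking coalitions

A coalition might start a dispute in order to be hired for the defense.

**Theorem 3.** *Suppose each query costs the adversary at least $c'$. Except with negligible probability, its receipts from the contract, minus its forfeited bonds and its cost of hashing, are at most*
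$$pE-T\cdot\min\{c',\ 2c'-(1+\varepsilon)c\}.$$

**Interpretation of Theorem 3.** Such a coalition hashes on both sides and is paid for only one. The contract can therefore offer almost twice the cheapest cost of hashing without making escalation profitable.

### 6.4 Lower bounds

Now allow arbitrary code for the client, contract, relays and workers. A protocol *tolerates* work $T$ if a client waking at tick 0 produces a correct output in polynomial time, except with negligible probability, for every initial history and every adversary with work at most $T$. The *honest side* consists of the contract and all honest parties other than the client.

**Theorem 4.** *Let a protocol in the model of Section 4 tolerate work $T$. There are two attacks, each with work at most $T$ and no messages to the ledger, with the following properties.*

1. *Under one of them, the honest side makes more than $T$ queries with probability at least $1/2-\mathrm{negl}(\lambda)$.*
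2. *If the honest side makes at most $h$ queries per tick, then under both attacks the delay exceeds $T/h$, except with negligible probability.*
3. *Suppose that, against every adversary that sends nothing to the ledger, the honest side's work in the first $L$ ticks is at most $w$ plus $(1+\varepsilon)$ times the adversary's work, except with negligible probability. Then under both attacks the delay exceeds*
$$\min\{L,\ \log_{1+\varepsilon}(1+\varepsilon T/w)\},$$
*except with negligible probability.*

**Interpretation of Theorem 4.** These attacks leave no bonds to confiscate. If honest queries cost $c$ and the reserve must reimburse them, part 1 rules out every reserve $B\le cT$. Part 2 matches the leading term of our delay.

Our protocol satisfies the hypothesis of part 3, by Theorem 1(1) and (2). Its second delay term is therefore optimal up to a constant factor and an additive $O(\log(M+1))$. We do not prove that this last term is necessary.

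## 7 Discussions on concrete instantiation

**What safety relies on.** A read-only client can be fooled if the reserve is exhausted, if fewer than $n$ honest workers respond, or if none of its peers is honest. A conservative value of $n$ protects safety, at the price of making delay cheaper. A worker that is bribed to stay away counts as corrupt.

**Hardware and prices.** The budget $T$ counts hashes, so an adversary with better hardware gets more for its money. The price $p$ has to follow the cost of hashing and the value of the coin. A read-only client does not need to know $p$.

**On-chain load.** A tick must be long enough for a transaction to become final. In a dispute the ledger must carry the enrollments and $\kappa$ solutions per job, and the price must also cover these fees. We have not optimized the constants or implemented the protocol.

**Several chains.** Labels should include a public name of the chain. Otherwise the work bought by one real chain would count as false work against another.

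## 8 Conclusion & Future Outlook

Given one honest peer and standby workers, a chain can identify itself to a client that knows nothing about it, provided it can outspend the adversary. It pays only when challenged, and then about as much as the challenger's hashes are worth.

Two questions remain. One is whether the additive $\log M$ delay is necessary. The other is what can be achieved when every worker can be bribed and the price is set by an auction.

## Appendix A. Proofs for the security theorems

Put $\rho=(1+\delta)/(1-\delta)$ and $\sigma=(1+\delta)\rho$. Since $\delta\le1/6$, we have $\rho\le2$ and
$$\sigma\le\frac{\sigma}{1-\delta}=\rho^2=1+\frac{4\delta}{(1-\delta)^2}\le1+6\delta\le1+\varepsilon. \tag{1}$$
Also $w/\rho=(1-\delta)\kappa D$.

### A.1 Proof for Theorem 1

**Lemma 1.** *Except with negligible probability, all of the following hold.*

1. *Every job of an honest worker yields $\kappa$ solutions.*
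2. *Whenever a level-$j$ certificate is accepted, at least $m_jw/\rho$ queries with its label have been made.*
3. *Whenever a job is completed, at least $w/\rho$ queries with its prefix have been made.*

*Proof.* Modify the free check so that it rejects every input not yet queried to $H$. In the modified execution, an unqueried value of $H$ is independent of all views. Each check therefore differs from the original with probability at most $2^{-\lambda}$, and we may work in the modified execution.

Only polynomially many labels and prefixes occur in queries. Just before one first occurs, all values of $H$ under it are uniform and independent of the past. It suffices to bound the failure probability for one label or prefix and take a union bound.

For (1), the number of solutions among the $w$ inputs of a job is binomial with mean $(1+\delta)\kappa$. By the Chernoff bound it is below $\kappa$ with probability at most $\exp(-\delta^2\kappa/(2+2\delta))\le \exp(-4\lambda)$.

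For (2), the case $j=0$ is trivial. Fix $1\le m\le2^{\lambda/2}$ and a residue modulo $m$. Consider the first $(1-\delta)\kappa Dm$ distinct queries with the label, padded with fresh ones if there are fewer. Each is, independently, a solution with that residue with probability at most $(1/m+2^{-\lambda})/D$. For large $\lambda$, the expected number of such solutions is at most
$$(1-\delta)(1+2^{-\lambda/2})\kappa\le\mu:=(1-\delta/2)\kappa .$$
The number reaches $\kappa$ with probability at most
$$\exp(\kappa-\mu)\,(\mu/\kappa)^\kappa\le\exp(-\delta^2\kappa/8)=\exp(-2\lambda).$$
There are at most $2^\lambda$ choices of $m$ and the residue, which proves (2).

Part (3) is the case $m=1$ of the same argument, applied to a job prefix. ∎

From now on we assume the conclusions of Lemma 1. In particular, no honest worker is removed from a roster.

**Lemma 2.** *Throughout epoch $e$ we have $d-f\le m_J$, and the contract can make all its payments. If $j$ is a value of $J$, or a level that an honest client challenges a peer to reach, then*
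$$m_j\le\sigma T_e/w+1 .$$

*Proof.* After each assignment, $d$ plus the number of outstanding jobs is at most $m_J+f$. Neither $J$ nor $f$ decreases, so $d-f\le m_J$ always holds. The net payment in the epoch is $p(d-f)\le pm_{J^*}$, which the reserve covers.

A nonzero value $j$ of $J$ requires an accepted certificate of level at least $j-1$ for a false label. So does a challenge to reach level $j$: the two peers involved both have level at least $j-1$, and at least one of their claims is false. Lemma 1(2) gives $m_{j-1}\le\rho T_e/w$. Finally, $m_j\le(1+\delta)m_{j-1}+1$. ∎

Write $d(t)$, $f(t)$ and $J(t)$ for the counters after the contract's steps in tick $t$. A tick in which jobs are assigned is *full* if every member of the roster receives one. It is *lost* if it is not full and $d(t+1)<m_{J(t)}$.

**Lemma 3.** *A full tick $t$ has $d(t+1)\ge d(t)+n$. An epoch contains at most $S$ lost ticks.*

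*Proof.* The roster contains at least $n$ honest workers, which gives the first claim.

In a lost tick exactly $m_{J(t)}+f(t)-d(t)$ jobs are assigned. Of these, $d(t+1)-d(t)$ are completed and the others cause forfeits. Hence
$$f(t+1)=2f(t)+m_{J(t)}-d(t+1)\ge2f(t)+1 .$$
The counter $f$ never decreases during the epoch, so $f\ge2^r-1$ after $r$ lost ticks. Each member of the roster forfeits at most once, so $f\le M$. Thus $r\le S$. ∎

**Lemma 4.** *If all levels requested in a session are at most $J^*$, then no honest relay is dropped in it. Any output of the session is therefore correct.*

*Proof.* An honest relay sends only valid certificates, so we need only bound its overtime.

Suppose it is challenged at tick $t$ to reach level $j$. It has already reached level $j-1$, so $d(t)\ge m_{j-1}$. It forwards the evidence at tick $t+1$, and the contract processes it at tick $t+2$. The evidence has level at least $j-1$, and $j\le J^*$, so $J(t+2)\ge j$. The roster exists by tick $t+3$.

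Suppose the challenge is charged in a tick $t'\ge t+a_j$. Up to and including that tick, it has been charged exactly $t'-t-a_j+1$ times. The relay had not replied by tick $t'-1$, so $d(t'-1)<m_j$. Each of the $t'-t-4$ ticks $\tau\in[t+3,t'-2]$ therefore satisfies
$$d(\tau)\le d(\tau+1)<m_j\le m_{J(\tau)} .$$
So jobs are assigned in each such tick, and it is either full or lost.

By Lemma 3, fewer than $(m_j-m_{j-1})/n$ of these ticks are full, and hence at most $a_j-5$. The number of lost ticks among them is then at least
$$(t'-t-4)-(a_j-5)=t'-t-a_j+1,$$
which is the number of charges.

Different challenges to the same relay give disjoint intervals of ticks. Its total overtime is thus at most the number of lost ticks in the epoch, which is at most $S$. The relay stays live with claim $z_e$, and so the client can output nothing else. ∎

**Lemma 5.** *Consider a session in which no honest relay is dropped. Let $Y\le T_e$ be the largest number of queries made with the label of a false claim admitted in it, with $Y=0$ if there is none. The number $U$ of its ticks without an output satisfies*
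$$U\le\sigma Y/h+A(Y/w).$$
*If $U=L$, then $L\le(1+\varepsilon)Y/h$.*

*Proof.* Let the ticks without an output be $s,\dots,t$. We may assume $t\ge s+2$, since otherwise $U\le2$. At the end of tick $t$, an honest relay and a peer with a false claim are both live. Let $j$ be the smaller of their two levels.

For $0\le r\le j$, let $\tau_r$ be the first tick in which both have level at least $r$. Thus $\tau_0=s+2$. Put $\tau_{j+1}=t+1$. Levels rise by at most one per tick, so $\tau_r<\tau_{r+1}$.

Fix $r\le j$. One of the two peers has level exactly $r$ in all ticks $\tau_r,\dots,\tau_{r+1}-1$. The other has a different claim and level at least $r$. By the Challenge step, the first peer is asked to reach level $r+1$ no later than tick $\tau_r$. This challenge is still open in tick $\tau_{r+1}-1$, so it is charged at least $\tau_{r+1}-\tau_r-a_{r+1}$ times.

These challenges are distinct, and each of the two peers has overtime at most $S$. Summing over $r$ gives
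$$U=2+\tau_{j+1}-\tau_0\le2+2S+\sum_{r=1}^{j+1}a_r\le\frac{m_{j+1}}n+5j+2S+7 .$$

Lemma 1(2) gives $m_j\le\rho Y/w$, and hence $m_{j+1}/n\le\sigma Y/h+1$. To bound $j$, note that
$$m_{r+1}-m_r\ge\max\{1,\delta m_r\}\ge(1+\delta m_r)/2 .$$
It follows that $1+\delta m_{r+1}\ge(1+\delta/2)(1+\delta m_r)$. Therefore
$$j\le\log_{1+\delta/2}(1+\delta m_j)\le\log_{1+\delta/2}(1+2\delta Y/w),$$
which proves the first claim.

Now let $U=L$. If $Y\ge hL$, there is nothing to prove. Otherwise $A(Y/w)\le A(nL)\le\delta L$, so $(1-\delta)L\le\sigma Y/h$. The second claim follows from (1). ∎

*Proof of Theorem 1.* Part 1 follows from Lemmas 1 and 2.

For part 2, an epoch without evidence has no roster and no jobs. By Lemma 2, any other epoch $e$ costs the reserve at most $pm_J\le\sigma cT_e+p$. Sum over these epochs and use (1).

For part 3, the same bound shows that the reserve at the start of epoch $e$ is at least
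$$B-\sum_{e'<e}(\sigma cT_{e'}+p)\ge\sigma cT_e+p .$$
By Lemma 2, every level requested by an honest client is at most $J^*$. Lemma 4 gives correctness.

Every session of a client other than its first and last has $U=L$, and so contributes at most $(1+\varepsilon)T_e/h$ to the delay by Lemma 5. The first and last each contribute at most $\sigma T_e/h+\min\{L,A(T/w)\}$. The sessions lie in different epochs, so summing gives the stated bound.

For part 4, the client checks at most one certificate per peer and tick. If the peers agree, it decides before issuing any challenge. ∎

### A.2 Proof for Theorem 2

We use the bisection method of [11, 25]. Each peer sends the root of a Merkle tree over $\mathsf{bh}_0,\dots,\mathsf{bh}_N$, whose shape is fixed by $N$. A peer that misses a deadline or fails a check is dropped.

While two remaining peers have different roots, the client descends both trees. At each node it asks both peers for the two children and checks them against the parent. It moves right if the right children differ, and left otherwise. In the second case the left children must differ, because the parents do. The descent ends at a leaf $i$ on which the peers disagree.

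If $i=N$, the client compares both values with $\mathsf{bh}_N$, and at least one peer fails.

If $i<N$, consider the last left move. Leaf $i+1$ lies under the right child at that move, on which the peers agreed. Each peer must open leaf $i+1$ under this common value. It must also supply a header that hashes to the opened leaf and whose predecessor field equals its own value for leaf $i$. Unless they exhibit a collision in $G$, the peers open the same leaf and supply the same header. So they cannot both pass.

An honest peer passes every check. After at most $k-1$ comparisons, only the true root remains.

For a predicate, the client asks every peer for a witness. This consists of at most $\ell$ transactions that satisfy the test, each with a Merkle path to a header and a path from that header's hash to the true root. The client answers *true* exactly when some witness is valid. If the predicate holds, the honest peer supplies one. If it does not hold, a valid witness yields a collision in $G$. For a negated predicate the answer is reversed. ∎

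### A.3 Proof for Corollary 1

*Part 1.* By Lemma 2 the reserve is never negative, so it is at least $B_0$ when $J^*$ is computed. All requested levels are therefore at most $J^*$, and Lemma 4 applies. By Lemma 2, any level $j$ that the unrestricted client would request satisfies $pm_j\le\sigma cT_e+p$. This proves the last claim.

*Part 2.* The nonce $\nu$ is in a block that is final at tick $eL$, so the honest relay can supply a path. A path is a sequence of strings $x_1,\dots,x_r$ in which $x_1$ contains $\nu$, each $x_{i+1}$ contains $G(x_i)$, and $G(x_r)$ is the claimed block hash.

Let $V$ be the set of all $\lambda$-bit substrings of inputs queried to $G$ or $H$ before $\nu$ is drawn. It has polynomial size. Except with negligible probability, $\nu\notin V$, and no input first queried to $G$ afterwards has its value in $V$.

Then $x_1$ is a new input, so $G(x_1)\notin V$. Hence $x_2$ is new, and by induction $G(x_r)\notin V$. No query made before the nonce was drawn can therefore carry the label of an admitted claim.

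Thus $Y<hL/(1+\varepsilon)$ in Lemma 5. Lemma 4 applies as in the proof of Theorem 1. So $U<L$, and the output is correct. ∎

### A.4 Proof for Theorem 3

Suppose the adversary completes $y$ jobs and forfeits $x$ bonds in total. Lemma 2, summed over the epochs, gives $y-x\le\sigma T/w+E$.

Its completed jobs have distinct prefixes with true labels, and honest parties do not query these prefixes. By Lemma 1(3) it makes at least $T+yw/\rho$ queries. Its gain is therefore at most
$$p(y-x)-c'yw/\rho-c'T .$$
If $y<x$ or $c\le c'/\rho$, this is at most $-c'T$. Otherwise, using $y\ge y-x\ge0$, it is at most
$$(p-c'w/\rho)(\sigma T/w+E)-c'T\ \le\ pE+\big(\sigma c-(2+\delta)c'\big)T .$$
By (1), the right-hand side is at most $pE-(2c'-(1+\varepsilon)c)T$. ∎

### A.5 Proof for Theorem 4

A *world* consists of a ledger, its contract, one honest relay and the honest workers. Let worlds 0 and 1 start from different histories of the same length. A checkpoint that is correct in both would give a collision in $G$.

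In experiment $X$, both worlds run honestly with the same oracle. The client's first channel leads to the relay of world 0 and its second to the relay of world 1. Its other channels are silent. Anything it writes goes to both ledgers. Let $q_\beta(t)$ be the number of queries made by world $\beta$ in ticks $0,\dots,t$, with $q_\beta(-1)=0$. Let $\theta$ be the first tick with $\max\{q_0(\theta),q_1(\theta)\}>T$, or $\infty$ if there is none within the protocol's time bound.

In attack $X_\beta$, world $\beta$ is real. The adversary runs world $1-\beta$ privately, connects its relay to the client, and copies the client's public writes into it. It stops forever just before this simulation would make query number $T+1$. This adversary has work at most $T$ and sends nothing to the real ledger.

Couple the three experiments by using the same coins and the same oracle. They agree before tick $\theta$. Actions in a tick depend only on messages from earlier ticks. So the client and world $\beta$ also act identically in $X$ and $X_\beta$ during tick $\theta$.

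**Lemma 6.** *Except with negligible probability, $\theta<\infty$ and the client has no output up to and including tick $\theta$.*

*Proof.* Otherwise the client has the same output in $X_0$ and $X_1$, or no output in either. Barring a collision, it then fails in at least one of them. Each failure has negligible probability, because the protocol tolerates work $T$. ∎

*Proof of Theorem 4.* For part 1, Lemma 6 gives a $\beta$ such that $\theta<\infty$ and $q_\beta(\theta)>T$ with probability at least $1/2-\mathrm{negl}(\lambda)$. In $X_\beta$ these queries are made by the honest side.

For parts 2 and 3, Lemma 6 shows that the delay in both attacks is at least $\theta+1$, except with negligible probability. In part 2 we have
$$T<\max_\beta q_\beta(\theta)\le h(\theta+1),$$
so the delay exceeds $T/h$.

For part 3, fix $t<L$ and $\beta$. Consider the adversary that simulates world $1-\beta$ in ticks $0,\dots,t-1$ and then stops. Its work is $q_{1-\beta}(t-1)$, and world $\beta$ acts as in $X$ through tick $t$. The hypothesis gives
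$$q_\beta(t)\le(1+\varepsilon)\,q_{1-\beta}(t-1)+w,$$
except with negligible probability. A union bound over these $2L$ inequalities and induction on $t$ give
$$\max_\beta q_\beta(t)\le w\,\frac{(1+\varepsilon)^{t+1}-1}{\varepsilon}\qquad\text{for all }t<L .$$
So either $\theta\ge L$, or $\theta+1>\log_{1+\varepsilon}(1+\varepsilon T/w)$. Both cases give the claim. ∎

## Appendix B. Other Pertinent Work

**Spending in response to an attack.** Puzzles as a price for access go back to Dwork and Naor [15], and Walfish et al. [26] let honest users outbid attackers with bandwidth. Bounding the defender's cost by the attacker's is the theme of resource-competitive algorithms [7]. Gupta, Saia and Young [16] apply it to PoW, in order to limit Sybil identities in a running system. Moroz et al. [20] study a victim's threat to rent hash power against a double spend. Our escalation belongs to this family. What we add is a contract that recognizes the true claim and finances its defense for an uninitialized client, with matching bounds on cost and delay.

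**Buying work from untrusted parties.** Bahrani, Neuder and Weinberg [6] study the procurement of a single proof, trading payments against the risk of non-delivery, with and without slashing. Augustine et al. [2] study supervised computation with a majority of adversarial workers. Our rule works over many ticks and lets forfeited bonds pay for all redundancy.

**Certificates and simulation.** Multi-collisions as evidence of bulk work come from MicroMint [23], and proving that one holds many items is studied generally in [12]. The two-world experiment behind Theorem 4 is the classical costless-simulation argument [8, 13, 18]. Our use of it counts the queries of the simulated world, which turns an impossibility into bounds on work and time.
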